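# Solomonoff Induction Is Inconsistent for Biased Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictions of a universal semimeasure $M$ converge with probability 1 for every computable source. For a coin with arbitrary real bias $\theta$ they were known to converge on average, and it was undecided whether the predictions themselves must tend to $\theta$. We show that they need not. For every universal semimeasure and every $\delta>0$ there is a bias $\theta>1-\delta$ such that, with positive probability, the predicted probability of heads is infinitely often at most $\delta$. For every Solomonoff prior, convergence fails with probability 1 on a comeager set of biases, and also at Chaitin's $\Omega$. At $\Omega$ there are $\Theta(\log n)$ errors of constant size among the first $n$ predictions, which is the largest possible order. Normalization does not help. Consistency can be restored by giving up either enumerability or dominance over semimeasures. The main tool is the leftmost-path construction of Hutter and Muchnik, carried out on the parameter instead of the data.

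## 1 Introduction

A basic test for a method of induction is a coin of unknown bias $\theta\in[0,1]$. After many tosses, the predicted probability of heads should be close to $\theta$. Laplace's rule passes this test for every $\theta$. Solomonoff's universal semimeasure $M$ passes it for every computable $\theta$ [Sol78]. Since $M$ dominates Laplace's measure, one expects it to pass for the other biases too.

The known results support this expectation in an averaged sense. Hutter [Hut07] showed that the expected cumulative error of $M$ on $n$ tosses is $O(\log n)$, also for incomputable $\theta$. A theorem of Ryabko and Hutter [RH06] gives Cesàro convergence with probability 1. Leike [Lei16, Example 3.58] records this as *almost weak merging*, and notes that no predictor merges *strongly* with all coins. Between these two notions lies ordinary convergence of the next-bit predictions, called weak merging [KL94]. To our knowledge it had not been decided for any universal semimeasure.

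The question is an instance of one raised in [RH06]: if two predictors work for two classes of sources, does their average work for the union? Here the classes are the computable measures and the Bernoulli measures. The examples in [RH06] show that general dominance arguments cannot give a positive answer, but the predictors in those examples are not universal.

The closest negative results concern individual sequences. Hutter and Muchnik [HM04] found a universal semimeasure that fails to converge on a Martin-Löf (M.L.) random sequence. They follow the leftmost path that has not yet been ruled out, and enumerate mass as this path moves to the right. Lattimore and Hutter [LH15] extended the result to all universal mixtures. These failures have probability 0 under the source. Other limitations of $M$ are known for sequences with adversarially chosen bits [LHG11, BK26].

We let the leftmost path run through the digits of the *bias*. The exceptional object is then a parameter, and its typical samples inherit the defect. This shows that no universal semimeasure is consistent for all coins.

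Section 2 fixes notation and distinguishes universal semimeasures from Solomonoff priors. Section 3 recalls what dominance does give. Section 4 proves inconsistency for all universal semimeasures. Section 5 proves failure with probability 1 for Solomonoff priors, at $\Omega$ and at generic biases. Section 6 constructs consistent predictors, and Section 7 lists what remains open.

## 2 Notation & Solomonoff Priors

**Strings.** Data strings are binary, with 1 for heads. We write $\ell(x)$ for the length of $x$, $\epsilon$ for the empty string, and $x\sqsubseteq y$ if $x$ is a prefix of $y$. Prefixes of an infinite sequence $\omega$ are written $\omega_{1:n}$ and $\omega_{<n}$.

**Computability.** A real number or function is *enumerable* if it is the limit of a computable nondecreasing sequence of rational approximations. It is *approximable* if the same holds without monotonicity. Chaitin's $\Omega$ is enumerable and M.L.-random [Cha75].

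**Semimeasures.** A semimeasure is a function $\nu\ge0$ with $\nu(\epsilon)\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$. If a probabilistic algorithm writes bits one after another, the probability that its output starts with $x$ is an enumerable semimeasure. Every enumerable semimeasure with $\nu(\epsilon)=1$ arises in this way [ZL70]. We put
$$\nu(a|x):=\frac{\nu(xa)}{\nu(x)},\qquad \hat\nu(a|x):=\frac{\nu(xa)}{\nu(x0)+\nu(x1)}.$$
The normalized predictions define a measure $\hat\nu\ge\nu$.

**Coins.** $B_\theta$ is the Bernoulli measure with $B_\theta(1)=\theta$, and "w.p.1" refers to $B_\theta$. Laplace's measure is $P(x):=\int_0^1B_t(x)\,dt$. If $x$ has length $n$ and contains $n_1$ ones, then
$$f(x):=P(1|x)=\frac{n_1+1}{n+2},\qquad P(x)\ge\frac{B_\theta(x)}{n+1}.$$
The posterior density $B_t(x)/P(x)$ has mean $f(x)$ and variance at most $1/(4n)$.

**Definition 1 (Consistency).** A semimeasure $\nu$ is *consistent at* $\theta$ if $\hat\nu(1|\omega_{<n})\to\theta$ w.p.1.

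If $\nu(a|\omega_{<n})\to B_\theta(a)$ for both $a$, then also $\hat\nu(1|\omega_{<n})\to\theta$. Our negative results therefore cover the unnormalized predictions as well.

**Definition 2 (Universal semimeasures and Solomonoff priors).** An enumerable semimeasure $M$ is *universal* if for every enumerable semimeasure $\nu$ there is $w>0$ with $M\ge w\nu$. It is a *Solomonoff prior* if for every enumerable semimeasure $\nu$ with $\nu(\epsilon)=1$ there is a rational $w>0$ such that $M-w\nu$ is an enumerable semimeasure.

Solomonoff priors are universal, and they include both standard constructions (compare [WSH13]). For a mixture $\sum_iw_i\nu_i$ of all enumerable semimeasures with positive enumerable weights, remove a rational part of one weight. For the output distribution of a monotone machine that simulates every other one after a suitable input prefix, remove the inputs with that prefix.

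A component of a Solomonoff prior may refer to its own weight and to the rest of the prior.

**Lemma 3 (Self-reference).** *Let $M$ be a Solomonoff prior. Let $\nu^{w,R}$ be a semimeasure with value 1 at $\epsilon$, enumerable uniformly in a rational $w>0$ and a program for an enumerable semimeasure $R$. Then $M=w\nu^{w,R}+R$ for some $w$ and some program $R$.*

**Proof.** Let $\nu_1,\nu_2,\dots$ be the standard numbering, by programs, of the enumerable semimeasures with value 1 at $\epsilon$. Write $M=w_0\sum_i2^{-i}\nu_i+R_0$ as in Definition 2. Put $w_e:=w_02^{-e}$ and $R_e:=R_0+w_0\sum_{i\ne e}2^{-i}\nu_i$. Then $M=w_e\nu_e+R_e$ for every $e\ge 1$. The recursion theorem gives $e$ with $\nu_e=\nu^{w_e,R_e}$. $\square$

## 3 Convergence on Average

For a measure $\mu$ and a semimeasure $\nu$ let
$$h_t:=\sum_a\Big(\sqrt{\nu(a|\omega_{<t})}-\sqrt{\mu(a|\omega_{<t})}\Big)^2.$$
Lemma 4 of [HM04] states that
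$$\nu\ge w\mu\quad\Longrightarrow\quad \mathbf E_\mu\exp\Big(\tfrac12\sum_{t=1}^\infty h_t\Big)\le w^{-1/2}.\tag{1}$$
The following consequences are essentially known. They limit how badly $M$ can fail.

**Proposition 4 (Few bad biases, few errors).** *Let $M$ be universal.*

*(i) $M$ is consistent at every computable $\theta$ and at Lebesgue-almost every $\theta$.*

*(ii) For every $\theta$, w.p.1 and for all large $n$, we have $\sum_{t\le n}(\hat M(1|\omega_{<t})-\theta)^2\le6\ln n$. Hence at most $6\varepsilon^{-2}\ln n$ of the first $n$ predictions err by $\varepsilon$ or more.*

**Proof.** (i) For computable $\theta$ apply (1) to $\hat M$ and $B_\theta$. Applied to $\hat M\ge cP$, it gives $\hat M(1|\omega_{<n})-f(\omega_{<n})\to0$ with $P$-probability 1. Now use Fubini's theorem.

(ii) Let $\nu$ follow $\hat M$ for $n$ steps and $B_\theta$ afterwards. Then $\nu\ge cB_\theta/(n+1)$. By (1) and Markov's inequality, $\sum_{t\le n}h_t>6\ln n$ has probability $O(n^{-5/2})$. The squared error at time $t$ is at most $h_t$, so the Borel–Cantelli lemma finishes the proof. $\square$

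## 4 Inconsistency of Every Universal Semimeasure

**Theorem 5 (No universal semimeasure is consistent).** *Let $M$ be universal, $\delta>0$, and $I\subseteq[0,1]$ an interval of positive length. There is an enumerable $\theta\in I$ such that*
$$\limsup_{n\to\infty}B_\theta\big[\hat M(1|\omega_{1:n})\le\delta\big]>0.\tag{2}$$
*In particular, with positive probability $\hat M(1|\omega_{1:n})\le\delta$ for infinitely many $n$.*

Taking $I$ close to 1 makes the errors almost maximal, and shows that even convergence in probability fails.

The idea is to follow a leftmost path through the digits of $\theta$. At certain sample sizes we pass mass on from a string $x$ to $x0$, but hold back most of the share of $x1$. If $M$ never gives much mass to $x1$, it predicts badly. If it does, we send the withheld mass to $x0$, repeat the construction there, and move the path to the right. The mass of $M$ on $x1$ is then wasted, and enough repetitions force $M(\epsilon)>1$. Recursively forcing an opponent to waste mass is familiar from the game of Gács [Gác83].

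**Proof.** Fix rationals $0<\theta_0<\theta_1<1$ in $I$. Suppose that no enumerable $\theta\in[\theta_0,\theta_1]$ satisfies (2). For an integer $i\ge2$, to be chosen later, put
$$J:=2^i,\qquad\gamma:=4/J,\qquad b:=4J.$$

*Parameters.* Let $d$ be the largest reciprocal of an integer with $8bd\le\theta_1-\theta_0$. For $k\ge0$ put $d_k:=d^{4^k}$ and $n_k:=d_k^{-3}$. For a finite or infinite sequence $\sigma$ of digits from $\{0,\dots,b-1\}$ let
$$\theta(\sigma):=\theta_0+\sum_{k\ge1}\sigma_kd_k.$$
If $\alpha$ extends $\sigma$ and $\ell(\sigma)=k$, then
$$0\le\theta(\alpha)-\theta(\sigma)\le2bd_{k+1}\le d_k/4.\tag{3}$$
So $\theta(\alpha)$ lies in $[\theta_0,\theta_1]$ and increases with $\alpha$ in lexicographic order. Let $\lambda$ be the uniform measure on digit sequences.

Cut the digit positions into consecutive intervals, the $r$-th so long that it contains no zero with $\lambda$-probability at most $2^{-r}/b$. Let $D$ be the computable set of digit strings that end with a complete interval without zeros. The sequences with a prefix in $D$ have measure at most $1/b$. All other sequences contain infinitely many zeros.

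*Samples.* Given a binary string $v$ and a digit string $\sigma$ of length $k$, define
$$Q_\sigma(vz):=\int_{\alpha\sqsupseteq\sigma}B_{\theta(\alpha)}(z)\,d\lambda(\alpha).$$
Let $E_\sigma$ be the set of strings $vz$ with $\ell(z)=n_k$ such that, for $1\le r\le k$, the frequency of ones in $z_{1:n_r}$ differs from $\theta(\sigma_{1:r})$ by less than $d_r/2$. If $\sigma$ and $\tau$ are incomparable, every string of $E_\sigma$ is incomparable with every string of $E_\tau$. By (3) and Chebyshev's inequality,
$$B_{\theta(\alpha)}\{z:vz\in E_\sigma\}\ge1-\sum_{r\ge1}4d_r\ge1-1/b\qquad\text{for all }\alpha\sqsupseteq\sigma.\tag{4}$$

*The algorithm.* We define a probabilistic procedure $\Pi(j,v,u)$. It is called when the output written so far is $v$. The argument $u>0$ is a computable real, given by a program. For $j=0$ the procedure stops. For $j\ge1$ it uses fresh random bits to draw $\alpha\sim\lambda$ and then $\omega\sim B_{\theta(\alpha)}$, generating symbols as needed. Initially no digit string is *closed*. Stage $s=1,2,\dots$ has three steps.

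1. Let $\alpha^s$ be the leftmost digit string of length $s$ that has no closed prefix and no prefix in $D$. If there is none, stop.

2. Let $k$ be the length of the longest common prefix of $\alpha$ and $\alpha^s$. Extend the output, if necessary, so that it starts with $v\omega_{1:n_k}$. If $\omega_{n_k+1}=0$, make sure that this bit is written too.

3. Look for a $\sigma$ with $\sigma0\sqsubseteq\alpha^s$ for which $s$ steps of approximating $M$ and $u$ confirm
$$\sum_{x\in E_\sigma}M(x1)>\gamma ub^{-\ell(\sigma)}.\tag{5}$$
If there is one, close the shortest such $\sigma$. If in addition $\alpha$ extends $\sigma$ but not $\sigma0$, put $x:=v\omega_{1:n_{\ell(\sigma)}}$, complete the output to $x0$, and pass control permanently to
$$\Pi\big(j-1,\;x0,\;u\cdot(Q_\sigma-Q_{\sigma0})(x)\big).\tag{6}$$

The strings $\alpha^s$ and the closed strings do not depend on $\alpha$ or $\omega$. We call them the *schedule* of the call. The path only moves to the right: $\alpha^t\le\alpha^s_{1:t}$ for $t\le s$.

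We check that step 3 is possible. Suppose that $\sigma$ is closed at stage $s$, and that $\alpha$ extends $\sigma$ but not $\sigma0$. Every $\alpha^t$ with $t\le s$ that properly extends $\sigma$ also extends $\sigma0$. Hence $k\le\ell(\sigma)$ at all these stages, with equality at stage $s$. The run has not left earlier, since that would have required closing a prefix of $\sigma$. So its output is $x$ or $x0$, as needed. This also shows that, given the present call, the call (6) is made with probability at least $(Q_\sigma-Q_{\sigma0})(x)$.

Let $\nu$ be the output semimeasure of $\Pi(J,\epsilon,1)$. It is enumerable uniformly in $i$. Therefore $M\ge w\nu$ with $w=c/i^2$, where $c>0$ does not depend on $i$. We fix $i$ so large that
$$\frac{8\gamma}{w(1-\theta_1)}\le\delta.\tag{7}$$
Say that a call $\Pi(j,v,u)$ is *funded* if the whole algorithm makes it with probability at least $u$. The initial call is funded. If a call is funded and its schedule closes $\sigma$, then the calls (6) are funded too.

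*Claim 1: The schedule of a funded call with $j\ge1$ stops.*

Otherwise $\alpha^s$ converges digit by digit to a sequence $\alpha^*$. Since $\theta(\alpha^s)$ is nondecreasing, $\theta:=\theta(\alpha^*)$ is enumerable. No prefix of $\alpha^*$ lies in $D$ or is ever closed. Thus there are infinitely many $\sigma$ with $\sigma0\sqsubseteq\alpha^*$. Each of them violates (5), since otherwise one of its prefixes would eventually be closed.

Fix such a $\sigma$ of large length $k$. Let $x=vz$, where $z$ has length $n_k$ and is drawn from $B_\theta$. By (4), the failure of (5), and Markov's inequality, with probability at least $1-1/b-1/4\ge1/2$ we have
$$M(x1)\le4\gamma ub^{-k}B_\theta(z).\tag{8}$$

On the other hand, every run of the call with $\alpha\sqsupseteq\sigma$ and $\omega\sqsupseteq z0$ writes $x0$. Indeed, it can leave only at a closed string longer than $\sigma$, so in any case it performs step 2 at a stage with $\alpha^s\sqsupseteq\sigma$. Hence $M(x0)\ge wuQ_\sigma(x0)$.

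For $\alpha\sqsupseteq\sigma$ we have $|\theta(\alpha)-\theta|\le2bd_{k+1}$ by (3), and $(n_k+1)d_{k+1}\to0$. All parameters lie in $[\theta_0,\theta_1]$. So for large $k$ and all $z$,
$$M(x0)\ge\tfrac12wub^{-k}B_\theta(z)(1-\theta_1).$$
Together with (7) and (8) this gives $\hat M(1|x)\le M(x1)/M(x0)\le\delta$. At infinitely many times this event has $B_\theta$-probability at least $B_\theta(v)/2$. Thus $\theta$ satisfies (2), contrary to our assumption.

*Claim 2: Every funded call satisfies $M(v)\ge j\gamma u/2$.*

We use induction on $j\le J$, the case $j=0$ being trivial. Let $j\ge1$ and $r:=(j-1)\gamma/2\le2$. For a closed $\sigma$, the induction hypothesis for the calls (6), together with (4) and (5), gives
$$\sum_{x\in E_\sigma}M(x)\ge\sum_{x\in E_\sigma}\big(M(x0)+M(x1)\big)\ge\big[r(1-1/b)^2+\gamma\big]ub^{-\ell(\sigma)}.$$
By Claim 1, every digit sequence has a prefix that is closed or lies in $D$. So the minimal closed strings satisfy $\sum_\sigma b^{-\ell(\sigma)}\ge1-1/b$. Their sets $E_\sigma$ together consist of pairwise incomparable extensions of $v$. Therefore
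$$M(v)\ge\big[r(1-1/b)^3+\gamma(1-1/b)\big]u\ge(r+\gamma-7/b)u\ge(r+\gamma/2)u,$$
where we used $\gamma\le1$ and $1/b=\gamma/16$. This proves Claim 2.

For the initial call, Claim 2 says that $M(\epsilon)\ge J\gamma/2=2$, a contradiction. $\square$

## 5 Non-Convergence with Probability 1

In Theorem 5 the bias depends on $M$, and the probability of failure may be small. For Solomonoff priors both restrictions can be removed.

**Theorem 6 (Almost sure failure of Solomonoff priors).** *Let $M$ be a Solomonoff prior.*

*(i) Let $\theta\in(0,1)$ be enumerable and M.L.-random, for instance $\theta=\Omega$. Then w.p.1 there are $\varepsilon,c>0$ such that for all large $n$,*
$$\#\{t\le n:|\hat M(1|\omega_{<t})-\theta|\ge\varepsilon\}\ge c\ln n.$$

*(ii) For a comeager set of $\theta\in[0,1]$, w.p.1 $\hat M(1|\omega_{<n})\not\to\theta$.*

The constants $\varepsilon$ and $c$ may depend on $\omega$. The order $\ln n$ is optimal by Proposition 4(ii). There are only countably many Solomonoff priors, so one comeager set works for all of them.

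The proof has two parts. We show that for these biases a semimeasure comparable to $M$ repeatedly loses a fixed fraction of its mass. Such a loss spoils the unnormalized predictions of a mixture, which is the mechanism used in [LH15]. Lemma 7 shows that it also spoils the normalized ones.

**Blocks and windows.** Fix a computable sequence of integers $m_k\ge4^k$. Cut the data as
$$\omega=z^1y^1z^2y^2\cdots$$
into *blocks* $z^k$ of length $m_k$ and *windows* $y^k$ of length $k$. Put
$$Z^k:=z^1\cdots z^k,\qquad X^k:=z^1y^1\cdots y^{k-1}z^k,\qquad f_k:=f(Z^k).$$
For $\ell(u)\le k$ let
$$F(X^ku):=B_{f_k}(u)\prod_{i<k}B_{f_i}(y^i).$$
By Chebyshev's inequality and Borel–Cantelli, $|f_k-\theta|=O(k2^{-k})$ w.p.1. So $\sum_kk|f_k-\theta|<\infty$, and for $0<\theta<1$,
$$F(X^k)/B_\theta(y^1\cdots y^{k-1})\ \text{ has a limit in }(0,\infty)\text{ w.p.1}.\tag{9}$$

A *block semimeasure* is a positive function $A$ on the strings $Z^k$, $k\ge1$, such that $\sum_{z^1}A(z^1)\le1$ and
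$$A^+(Z^k):=\sum_{z^{k+1}}A(Z^kz^{k+1})\le A(Z^k).$$
Given $A$ and an integer $C\ge2$, call $X^k$ *$C$-critical* if
$$\tfrac1C\le f_k\le1-\tfrac1C,\qquad A^+(Z^k)\le(1-\tfrac1C)A(Z^k),\qquad M(X^k)\le C\,A(Z^k)F(X^k).$$

**Lemma 7 (From lost mass to prediction errors).** *Let $M$ be a Solomonoff prior, $A$ an enumerable block semimeasure, and $C\ge2$. There are $L$ and $\varepsilon>0$ such that for every $C$-critical $X^k$ with $k\ge L$,*
$$|\hat M(1|X^k0^i)-f_k|>\varepsilon\qquad\text{for some }0\le i<L.$$

We spend the spare mass $A-A^+$ so that each value $M(X^k0^i1)$ avoids a prescribed interval. The intervals overlap, and accurate predictions would force $M$ to climb over all of them.

**Proof.** We define $\nu=\nu^{w,R}$ for use in Lemma 3. Let $L:=\lceil16C^3/w\rceil$. Consider $X=X^k$ and $Z=Z^k$. Let $\kappa$ be the largest integer power of 2 strictly below $A(Z)/(4C)$, and put
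$$\beta:=\kappa\big(\lceil A^+(Z)/\kappa\rceil+1\big),\qquad t_i:=(L-2-i)\,w\kappa/2.$$
For a window $y$, let $\chi(y):=1$ if $y$ starts with $0^i1$ for some $i<L$ and $R(X0^i1)/F(X0^i1)>t_i$. Otherwise let $\chi(y):=0$. Set
$$g(Xy):=\min\{A(Z),\ \beta+\kappa\chi(y)\},\qquad\nu(Xy):=F(Xy)\,g(Xy).$$
For any other nonempty string, $\nu$ is the sum of these values over its extensions to the next end of a window. Finally $\nu(\epsilon):=1$. Since $A^+(Z)\le g(Xy)\le A(Z)$, this is a semimeasure.

To see that $\nu$ is enumerable, regard $g$ as a function of the enumerable quantities $A(Z)$, $A^+(Z)$ and $R(X0^i1)$. It is clearly nondecreasing in the last two. If an increase of $A(Z)$ changes $\kappa$, the new value is a multiple of $2\kappa$, so the new $\beta$ is at least the old $\beta+\kappa$. Hence $g$ is nondecreasing in $A(Z)$ too. Along approximations from below, $\kappa$, $\beta$ and $\chi$ eventually take their true values. Thus $g$ is enumerable, uniformly in $w$ and $R$. By Lemma 3 we may assume that $M=w\nu+R$.

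Let $\varepsilon:=w/(64C^{L+2})$, and let $X=X^k$ be $C$-critical with $k\ge L$. Then $\beta+\kappa<A^+(Z)+3\kappa<A(Z)$, so $g=\beta+\kappa\chi$. Put
$$T(u):=M(Xu)/F(Xu),\qquad\tau_i:=T(0^i1)-w\beta.$$
The number $\tau_i$ equals $R(X0^i1)/F(X0^i1)$, plus $w\kappa$ if this ratio exceeds $t_i$. Consequently
$$\tau_i\ge0,\qquad\text{and}\qquad\tau_i>t_i\ \Longrightarrow\ \tau_i>t_i+w\kappa.\tag{10}$$
Criticality and $A(Z)\le8C\kappa$ also give
$$T(u)\le8C^{\ell(u)+2}\kappa.\tag{11}$$

Suppose that $p_i:=\hat M(1|X0^i)$ is within $\varepsilon$ of $f_k$ for all $i<L$. Let
$$S_i:=\frac{M(X0^i0)+M(X0^i1)}{F(X0^i)}\le T(0^i).$$
Then $T(0^i1)=S_ip_i/f_k$ and $T(0^i0)=S_i(1-p_i)/(1-f_k)$. By (11), both are within $C\varepsilon S_i\le w\kappa/8$ of $S_i$. For $1\le i<L$ it follows that
$$T(0^{i-1}1)\ge T(0^i)-\tfrac28w\kappa\ge S_i-\tfrac28w\kappa\ge T(0^i1)-\tfrac38w\kappa.$$
Now $\tau_{L-1}\ge0>t_{L-1}$. If $\tau_i>t_i$, then (10) and the last display give $\tau_{i-1}>t_i+\frac58w\kappa>t_{i-1}$. By induction $\tau_0>t_0$, and so
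$$T(1)\ge\tau_0>t_0+w\kappa=Lw\kappa/2\ge8C^3\kappa.$$
This contradicts (11). $\square$

**Proof of Theorem 6(i).** Take $m_k=4^k$. In analogy with [HM04], we use the mass to the left of $\theta$:
$$q(Z):=\frac1{P(Z)}\int_0^\theta B_t(Z)\,dt,\qquad A(Z):=P(Z)\big(2q(Z)-q(Z)^2\big).$$
Both are enumerable, since $\theta$ is enumerable and $2q-q^2$ increases on $[0,1]$. If the next block $z$ is drawn from $P(\cdot|Z)$, then $q(Zz)$ has mean $q(Z)$. Hence
$$A(Z)-A^+(Z)=P(Z)\operatorname{Var}q(Zz).\tag{12}$$
So $A$ is a block semimeasure, and $A\le P$. Call $k$ *central* if $|f_k-\theta|\le3\cdot2^{-k}$.

*Mass is lost at central $k$.* Let $k$ be large and central, and $Z=Z^k$. Draw $z$ by first drawing $t$ from the posterior and then sampling from $B_t$. With probability at least $3/4$ we have $|t-f_k|\le2^{-k}$, and thus $|t-\theta|\le4\cdot2^{-k}$.

Given such a $t$, the frequency $\bar z$ of ones in $z$ has mean $t$ and standard deviation $2^{-k-1}\sqrt{t(1-t)}$. By the Berry–Esseen theorem, each of the events
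$$\bar z\ge\theta+5\cdot2^{-k},\qquad\bar z\le\theta-5\cdot2^{-k}$$
has probability bounded below by a positive constant depending only on $\theta$.

The estimate $f(Zz)$ is a weighted average of $f_k$ and $\bar z$, with weight at least $1/2$ on $\bar z$. On the two events it is therefore at least $\theta+2^{-k}$ and at most $\theta-2^{-k}$, respectively. Chebyshev's inequality for the posterior gives $q(Zz)\le1/16$ and $q(Zz)\ge15/16$, respectively. So the variance in (12) is at least some $\eta=\eta(\theta)>0$. For all large central $k$ we get
$$A^+(Z^k)\le(1-\eta)A(Z^k),\qquad A(Z^k)\ge\eta P(Z^k).\tag{13}$$

*Most $k$ are central.* Let $\xi_i$ be $2^{-i}$ times the deviation of the number of ones in $z^i$ from $\theta4^i$. Under $B_\theta$ the $\xi_i$ are independent with $\mathbf E\xi_i^2\le1/4$. Kolmogorov's strong law gives $\limsup_K\frac1K\sum_{i\le K}|\xi_i|\le1/2$ w.p.1. Moreover,
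$$2^k|f_k-\theta|\le\sum_{i\le k}2^{i-k}|\xi_i|+2^{-k}.$$
The Cesàro means of the left side thus have upper limit at most 1. So w.p.1 the central $k$ have lower density at least $2/3$.

*$M$ is not much larger than $PF$.* Let $Q_t$ be the measure that draws the blocks from $B_t$ and the $k$-th window from $B_{f_k}$. Its average $Q:=\int_0^1Q_t\,dt$ satisfies $Q(X^k)=P(Z^k)F(X^k)$. The sets
$$U_j:=\{\omega:M(X^k)>4^jQ(X^k)\text{ for some }k\},\qquad V_j:=\{t\in(0,1):Q_t(U_j)>2^{-j}\}$$
are effectively open, uniformly in $j$. Since $M$ is a semimeasure, $Q(U_j)\le4^{-j}$. Hence $V_j$ has Lebesgue measure at most $2^{-j}$.

Being M.L.-random, $\theta$ lies in only finitely many $V_j$, so $Q_\theta(\bigcap_jU_j)=0$. By (9), the likelihood ratio $Q_\theta(X^k)/B_\theta(X^k)$ has a positive limit w.p.1, which implies $B_\theta\ll Q_\theta$. Therefore
$$\sup_k\frac{M(X^k)}{P(Z^k)F(X^k)}<\infty\quad\text{w.p.1}.\tag{14}$$

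*Counting errors.* By (13), (14) and $f_k\to\theta$, w.p.1 there is a $C$ such that $X^k$ is $C$-critical for all large central $k$. Centrality depends only on the blocks, and the windows are independent of them. So w.p.1, for every $L$, the central $k$ whose window starts with $0^L$ have lower density at least $\frac23(1-\theta)^L$.

Take $L$ and $\varepsilon$ from Lemma 7. All but finitely many of these windows contain a prediction that differs from $\theta$ by at least $\varepsilon/2$. The $k$-th window ends before position $4^{k+1}$, which gives the logarithmic count. $\square$

**Proof of Theorem 6(ii).** Now take $d_k:=2^{-4^k}$ and $m_k:=d_k^{-3}$. Let
$$A(Z^k):=\sum_{y^1,\dots,y^{k-1}}M(X^k).$$
This is an enumerable block semimeasure. For a set $E$ of strings we write $A(E)$ for the sum over $E$. Call $Z$ *leaky* if $A^+(Z)\le A(Z)/2$. The sets
$$G_r:=\{\theta\in(0,1):B_\theta[Z^k\text{ is leaky}]>1-2^{-r}\text{ for some }k\ge r\}$$
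are open, because each of these probabilities is a polynomial in $\theta$.

*Each $G_r$ is dense.* We adapt the argument by which [LHG11] find strings where $M$ loses most of its mass. Fix a rational $\theta'\in(0,1)$, an integer $k_0\ge r$ with $d_{k_0}<\min\{\theta',1-\theta'\}$, and $\gamma=2^{-i}$. Let $\theta_k:=\theta'$ for $k\le k_0$, and let $E_{k_0}$ consist of all strings $Z^{k_0}$.

Suppose that $\theta_k$ and $E_k$ are defined, with $k\ge k_0$. Split the one-block extensions of strings in $E_k$ into two sets: $E^>$, where the frequency of ones in the new block exceeds $\theta_k$, and the rest, $E^\le$. Wait until the enumeration of $A$ shows that one of them has mass greater than $\gamma$. Let $E_{k+1}$ be the *other* set. Put $\theta_{k+1}:=\theta_k+d_{k+1}$ if $E_{k+1}=E^>$, and $\theta_{k+1}:=\theta_k-d_{k+1}$ otherwise.

Since $A(E_{k+1})<A(E_k)-\gamma$, the process waits forever at some $k$. For this $k$ we have $A^+(E_k)\le2\gamma$ and $|\theta_k-\theta'|\le d_{k_0}$.

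Let $H(Z^k):=\prod_{j\le k}B_{\theta_j}(z^j)$. An algorithm can sample block $j$ as soon as $\theta_j$ is defined, filling the windows with zeros. It does so uniformly in $i$, so $A(Z^k)\ge ci^{-2}H(Z^k)$ with $c>0$ independent of $i$. Hence
$$H[Z^k\in E_k\text{ and is not leaky}]\le2i^2A^+(E_k)/c\le4\gamma i^2/c.$$
By Chebyshev's inequality,
$$H[Z^k\notin E_k]\le\sum_{j>k_0}(4m_jd_j^2)^{-1}\le d_{k_0}.$$
The total variation distance between $H$ and $B_{\theta_k}$ on $Z^k$ is at most $\sum_{j<k}m_j|\theta_j-\theta_k|\le8d_{k_0}$, because $m_jd_{j+1}=d_j$. Altogether,
$$B_{\theta_k}[Z^k\text{ is not leaky}]\le9d_{k_0}+4i^22^{-i}/c.$$
Choosing first $k_0$ and then $i$ large gives points of $G_r$ arbitrarily close to $\theta'$.

*Failure on $\bigcap_rG_r$.* For $\theta$ in this comeager set, Borel–Cantelli shows that w.p.1 infinitely many $Z^k$ are leaky. Conditionally on all blocks, the ratio
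$$\frac{M(X^k)}{A(Z^k)B_\theta(y^1\cdots y^{k-1})}$$
has expectation 1. By Fatou's lemma, its lower limit along the leaky $k$ is finite w.p.1. In view of (9), w.p.1 there is a $C$ such that infinitely many $X^k$ are $C$-critical.

Fix $C$, and take $L$ from Lemma 7. Criticality is determined by $X^k$. Given $X^k$ with $k\ge L$, the next window starts with $0^L$ with probability $(1-\theta)^L$. By Lévy's conditional Borel–Cantelli lemma, if infinitely many $X^k$ are $C$-critical, then almost surely infinitely many of them are followed by $0^L$. Lemma 7 and $f_k\to\theta$ complete the proof. $\square$

## 6 Consistent Predictors

By Theorem 5, no semimeasure is enumerable, dominates all enumerable semimeasures, and is consistent for all coins. Any two of these properties can be had together.

**Theorem 8 (Predictors for all coins and all computable measures).**

*(i) There is an approximable measure that dominates every enumerable semimeasure and is consistent at every $\theta\in[0,1]$.*

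*(ii) There is an enumerable semimeasure that dominates every computable measure and is consistent at every $\theta\in[0,1]$.*

By (1), both also converge with probability 1 for every computable source.

We accompany each hypothesis by a copy whose predictions are clipped to a neighborhood of Laplace's estimate. Projection of predictions onto intervals is used by Kusum [Kus26] for induction with reflective oracles, building on Kosoy's incomplete models [Kos17]. Our treatment of partial programs follows the quasimeasures of [HM04].

For $n=\ell(x)$ put $\delta_n:=1/\lceil(n+1)^{1/4}\rceil$ and $I(x):=[f(x)-\delta_n,f(x)+\delta_n]$. For a measure $\rho$ that is positive on all strings, define the measure $\rho^\flat$ by letting $\rho^\flat(1|x)$ be the point of $I(x)$ nearest to $\rho(1|x)$. This point lies between $\rho(1|x)$ and $f(x)$, so $\rho^\flat$ is positive too.

**Lemma 9 (Clipping).** *Let $\rho_1,\rho_2,\dots$ be positive measures and $S_0\supseteq S_1\supseteq\cdots$ nonempty sets of indices. Then the semimeasure*
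$$V(x):=\tfrac12\sum_{i\in S_{\ell(x)}}\big(2^{-i}\rho_i^\flat(x)+4^{-i}\rho_i(x)\big)$$
*is consistent at every $\theta$.*

**Proof.** Put $r_i:=\rho_i/\rho_i^\flat$. The prediction $\hat V(1|x)$ is a weighted average of the $\rho_i^\flat(1|x)$ and $\rho_i(1|x)$ with $i\in S_{n+1}$. The weight of $\rho_i$ is $2^{-i}r_i(x)$ times that of $\rho_i^\flat$. For either bit $a$,
$$r_i(x)\,|\rho_i(1|x)-\rho_i^\flat(1|x)|=\rho_i^\flat(a|x)\,|r_i(xa)-r_i(x)|.$$
Hence
$$|\hat V(1|\omega_{1:n})-f(\omega_{1:n})|\le\delta_n+\sup_i2^{-i}|r_i(\omega_{1:n+1})-r_i(\omega_{1:n})|.\tag{15}$$

If $\theta\in I(x)$, then $p^\flat:=\rho_i^\flat(1|x)$ lies between $p:=\rho_i(1|x)$ and $\theta$. Therefore
$$\theta\frac p{p^\flat}+(1-\theta)\frac{1-p}{1-p^\flat}=1+\frac{(p-p^\flat)(\theta-p^\flat)}{p^\flat(1-p^\flat)}\le1.$$

Fix $N$, and stop at the first $n\ge N$ with $\theta\notin I(\omega_{1:n})$. From time $N$ on, the stopped process $r_i(\omega_{1:n})$ is a nonnegative supermartingale, so it converges w.p.1. Its initial value is at most $(N+1)!$, since $\rho_i(a|x)/\rho_i^\flat(a|x)\le\ell(x)+2$. By the maximal inequality and Borel–Cantelli, w.p.1 its supremum is at most $i^2(N+1)!$ for all but finitely many $i$.

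So the right side of (15) tends to 0 on almost every sequence that is never stopped. By Hoeffding's inequality, w.p.1 there is an $N$ for which no stopping occurs. Since $f(\omega_{1:n})\to\theta$, the lemma follows. $\square$

**Proof of Theorem 8.** (i) Take $\rho_1=\hat M$ and $S_n=\{1\}$. Then $V$ is proportional to the approximable measure $(2\hat M^\flat+\hat M)/3\ge M/3$.

(ii) Let $p_1,p_2,\dots$ list the partial computable functions from strings to $\mathbb Q\cap(0,1)$. Put $\rho_i(1|x):=p_i(x)$ where this is defined, and $1/2$ elsewhere. Let $S_n$ be the set of $i$ for which $p_i$ is defined on all strings shorter than $n$. These sets are uniformly recursively enumerable, and $V(x)$ uses only defined values. So $V$ is enumerable.

For a computable measure $\mu$ put $\mu':=(\mu+B_{1/2})/2$. There is a total $p_i$ with $\rho_i(a|x)\ge(1-2^{-\ell(x)-2})\mu'(a|x)$ for all $x$ and $a$. Then $\rho_i\ge\mu/4$, so $V$ dominates $\mu$. $\square$

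## 7 Conclusions

Solomonoff's convergence theorem does not extend from computable sources to all coins, whichever universal semimeasure is used and whether or not it is normalized. For Solomonoff priors, the biases at which convergence fails almost surely form a set that is Lebesgue-null but comeager, and that contains every enumerable M.L.-random number in $(0,1)$. At these numbers, errors of constant size already account for the logarithmic order of the known cumulative bound. Averaging with Laplace's measure does not help, since $(M+P)/2$ is again a Solomonoff prior.

Three questions remain. We do not know whether every universal semimeasure fails with probability 1 at some bias, since Theorem 5 gives only positive probability. We have no exact description of the biases at which a Solomonoff prior is consistent, and do not know whether this set depends on the prior. Finally, Theorem 8(ii) concerns normalized predictions, and it is open whether it also holds without normalization.

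## References

[BK26] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[Cha75] G. J. Chaitin. A theory of program size formally identical to information theory. *J. ACM* 22, 1975.

[Gác83] P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoret. Comput. Sci.* 22, 1983.

[HM04] M. Hutter and An. Muchnik. Universal convergence of semimeasures on individual random sequences. *Proc. ALT*, 2004. arXiv:cs/0407057.

[Hut07] M. Hutter. On universal prediction and Bayesian confirmation. *Theoret. Comput. Sci.* 384, 2007. arXiv:0709.1516.

[KL94] E. Kalai and E. Lehrer. Weak and strong merging of opinions. *J. Math. Econom.* 23, 1994.

[Kos17] V. Kosoy. Forecasting using incomplete models. Preprint, 2017.

[Kus26] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

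[Lei16] J. Leike. *Nonparametric General Reinforcement Learning*. PhD thesis, 2016. arXiv:1611.08944.

[LH15] T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoret. Comput. Sci.* 588, 2015.

[LHG11] T. Lattimore, M. Hutter and V. Gavane. Universal prediction of selected bits. *Proc. ALT*, 2011. arXiv:1107.5531.

[RH06] D. Ryabko and M. Hutter. On sequence prediction for arbitrary measures. arXiv:cs/0606077, 2006.

[Sol78] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inform. Theory* 24, 1978.

[WSH13] I. Wood, P. Sunehag and M. Hutter. (Non-)equivalence of universal priors. In *Algorithmic Probability and Friends*, Springer, 2013.

[ZL70] A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Math. Surveys* 25, 1970.
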